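# Surface-Order Error of the Kikuchi Free Energy on Half-Overlapping Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cluster variation method estimates a free energy by minimizing the Kikuchi functional, and larger clusters are expected to give better estimates. Wang and Zhou derived simplified generalized belief propagation (SGBP) equations for this problem and proposed enlarging their half-overlapping regions to $n\times n\times n$ cubes.

In this work we determine how much the Kikuchi minimum gains from this enlargement for zero-field Ising models on large cubic lattices. For the ferromagnet, at every positive finite temperature, the error per site is of order exactly $1/n$. Under a mixing condition the disorder-averaged error in $\ln Z$ per site is $(6\kappa+o(1))/n$, where $\kappa>0$ is given by a variational formula. The condition holds for the ferromagnet at and above its critical temperature, and for the $\pm J$ spin glass when $6\tanh\beta<1$. SGBP fixed points with errors this large exist if messages are allowed to have zero entries. When the mixing is exponential, reducing the overlap by $O(\ln n)$ layers lowers the error to $O(n^{-2})$.

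## 1. Introduction

On a finite-dimensional lattice, nearby spins are correlated through many short loops. The cluster variation method [1, 2] treats these correlations by combining the entropies of overlapping regions. The stationary points of the resulting Kikuchi free energy can be sought by generalized belief propagation [3].

Wang and Zhou [4] removed many redundant factors from the message-passing equations. They tested their SGBP equations on half-overlapping squares of side $n=2,4$ and cubes of side $n=2$, and they expected further improvement at larger $n$. Outside the critical region one might hope for an error exponentially small in $n$.

Schlijper proved that suitably chosen sequences of cluster approximations converge [5] (see also section 6.1 of [2]). Pretti's criterion for the convergence of the natural iteration method holds for hypercube regions in dimension at most three [6]. Three-dimensional clusters beyond the elementary cube have been studied numerically [7, 8], and cluster corrections to belief propagation have been controlled rigorously under a loop-decay assumption [9]. To our knowledge, the rate at which the Kikuchi minimum on growing half-overlapping cubes approaches the true free energy has not been determined.

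In this work we find this rate. Let $\mathcal E$ be the mean amount per site by which the Kikuchi optimum overestimates $\ln Z$. For ferromagnetic couplings and any $0<\beta<\infty$, we prove that $n\mathcal E$ stays between two positive constants when $n$ and $L/n$ are large, where $L$ is the lattice side. Under a mixing condition we prove
$$n\,\mathcal E\to 6\kappa(\beta),\qquad \kappa(\beta)=\beta^2\,\mathbb E J^2+O(\beta^3)\quad(\beta\to0).$$
At high temperature this is about four times the error made by cutting the lattice into independent cubes of side $n$.

The cause is a family of beliefs supported on a code. They collect the energy of all three families of interfaces between blocks, but pay the entropy cost of only one. Under exponential mixing, a slightly smaller overlap removes this surface-order error.

Section 2 defines the model. Section 3 bounds the error from above, and section 4 gives the matching construction (Theorem 1). Section 5 treats reduced overlaps (Theorem 2). Section 6 applies the results to the ferromagnet and the spin glass, and section 7 concludes.

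## 2. The model system

### 2.1. Energy and partition function

Spins $x_i=\pm1$ occupy the periodic cubic lattice of side $L$, with energy
$$H(x)=-\sum_{(i,j)}J_{ij}x_ix_j .$$
The nearest-neighbour couplings are independent and identically distributed, satisfy $|J|\le1$, and are not almost surely zero. The case $J\equiv1$ is included. The Boltzmann distribution is $P=e^{-\beta H}/Z$, with $0<\beta<\infty$.

We write $\mathbb E$ for the disorder average, $S$ for entropy, $I$ for mutual information and $D$ for relative entropy. Distances are measured in the maximum norm. Constants $C,c$ do not depend on any length or on the realization of the couplings.

### 2.2. Region graph and Kikuchi free energy

Let $n=2s$ and $L=Ks$ with $K\ge3$. Divide the lattice into $N=K^3$ *blocks* of side $s$. The regions are as follows.

| Region | Shape in blocks | Number | Counting number $c_\alpha$ |
|---|---|---|---|
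| cube | $2\times2\times2$ | $N$ | $+1$ |
| surface | $2\times2\times1$ | $3N$ | $-1$ |
| rod | $2\times1\times1$ | $3N$ | $+1$ |
| block | $1\times1\times1$ | $N$ | $-1$ |

An edge $\mu\to\nu$ joins a region to each region of the next row that it contains. This is the three-dimensional region graph of [4], enlarged in the way that paper enlarges its two-dimensional one.

*Beliefs* $b=(b_\alpha)$ are distributions on the regions that are consistent under marginalization. They assign a well-defined mean $\langle f\rangle_b$ to any function $f$ that is a sum of terms each depending on one region. Define
$$\Phi(b)=S_{\rm K}(b)-\beta\langle H\rangle_b,\qquad S_{\rm K}(b)=\sum_\alpha c_\alpha S(b_\alpha).$$
The Kikuchi free energy is $-\Phi/\beta$. We study
$$\Phi^*=\max_b\Phi(b),\qquad \mathcal E=L^{-3}\,\mathbb E[\Phi^*-\ln Z].$$

### 2.3. The SGBP equations

For an edge $\mu\to\nu$, let $\mu^\nu$ be the parent of $\nu$ on the side opposite to $\mu$.

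In [4], a region $\alpha$ containing $\nu$ but not $\mu$ receives the message $m_{\mu\to\nu}(x_\nu)$, unless some ancestor of $\mu$ has a child inside $\alpha$. If $\alpha$ extends $\nu$ along an axis other than the one along which $\mu$ does, the corresponding extension of $\mu$ is such an ancestor. Thus only $\nu$ and $\mu^\nu$ receive the message, and the SGBP weights are
$$\omega_\alpha=\frac{1}{z_\alpha}e^{-\beta H_\alpha}\prod_{\mu\to\alpha}m_{\mu\to\alpha}\prod_{\alpha\to\nu}m_{\alpha^\nu\to\nu}. \tag{1}$$
Here $H_\alpha$ contains the bonds inside $\alpha$.

A *fixed point* is a set of messages for which all $z_\alpha>0$ and the weights are consistent. We allow non-negative messages, whereas [4] takes them positive. The two receivers of a message have opposite counting numbers, so at a fixed point the SGBP estimate $\sum_\alpha c_\alpha\ln z_\alpha$ of $\ln Z$ equals $\Phi(\omega)$.

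### 2.4. A mixing condition

Some results assume the following property, which is verified in section 6.1.

**(M)** There is a non-increasing function $\varepsilon(r)\to0$, independent of $L$ and of the realization, such that
$$|\ln P(x_i|\xi)-\ln P(x_i|\xi')|\le\varepsilon(r).$$
Here $\xi,\xi'$ are any partial configurations, not involving $i$, that fix the same sites to the same values at distances less than $r$ from $i$.

We call the mixing *exponential* if $\varepsilon(r)\le Ce^{-cr}$.

## 3. Reduction to the interfaces

### 3.1. An entropy inequality

Let $\mu,\mu'$ be opposite surface regions of a cube $\alpha$, and let $\nu$ be a third one. Since $\alpha=\mu\cup\mu'$ and conditioning lowers entropy,
$$S(\alpha)\le S(\nu)+[S(\mu)-S(\mu\cap\nu)]+[S(\mu')-S(\mu'\cap\nu)].$$
Averaging over all such choices gives weight $1/2$ to each surface of the cube and weight $-1/6$ to each rod. A surface lies in two cubes and a rod in four. Summing over cubes therefore gives
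$$S_{\rm K}\le\frac13\sum_{\text{rods }uv}S(uv)-\sum_{\text{blocks }v}S(v)=\sum_vS(v)-\frac13\sum_{uv}I(u;v). \tag{2}$$
The right-hand side has the form of a tree-reweighted entropy [10] on the lattice of blocks.

Call the $s^2$ bonds between two adjacent blocks an *interface*. Let $Z'$ be the partition function with all interfaces removed. Both $\ln Z$ and $\Phi^*$ are at least $\ln Z'$, as is seen by inserting the product of the free block distributions. Both are at most $\ln Z'+3\beta s^2N$, where for $\Phi^*$ we use (2). Hence, for all couplings,
$$|\Phi^*-\ln Z|\le 6\beta L^3/n. \tag{3}$$

The ferromagnet $J\equiv1$ with $n=2$ and even $L$ illustrates how (2) can be tight. Give all even sites a common spin $y$ and all odd sites a common spin $y'$, with weight $e^{3\beta yy'}$. Every rod then determines the whole configuration, and $\Phi=L^3\ln(2\cosh3\beta)$, which is the largest value allowed by (2). Section 4 achieves a similar rigidity for large blocks.

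### 3.2. Shell and patches

The *shell* $\Gamma$ is the set of endpoints of interface bonds. Summing over the interiors of the blocks gives
$$P(x_\Gamma)=e^{W(x_\Gamma)}/Z,\qquad W=\sum_vW_v(x_{\Gamma\cap v})+\beta\sum_{\text{interface bonds}}J_{ij}x_ix_j,$$
where $e^{W_v}$ is the sum of $e^{-\beta H_v}$ over the interior of $v$.

Fix $\ell\le s-2$. On each interface place $k=\lfloor(s-1)/(\ell+1)\rfloor^2$ squares of $\ell\times\ell$ bonds. Separate them from each other by at least one row, and avoid the outermost rows.

The endpoints of one square form a *patch* $p=A_p\cup B_p$, with $A_p$ in the lower block and $B_p$ in the upper block. These are the two middle layers of an $\ell\times\ell\times2\ell$ box $Q_p$, and $Q_p\cap\Gamma=p$. Let $q_p$ be the distribution of $x_p$ when all spins outside $Q_p$ are $+1$.

For a distribution $\pi$ on a patch define
$$\Psi_p(\pi)=\tfrac23 I_\pi(A_p;B_p)-D(\pi\|q_p),\qquad \kappa_\ell=\ell^{-2}\,\mathbb E\max_\pi\Psi_p(\pi). \tag{4}$$
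The number $\kappa_\ell\in[0,\frac23\ln2]$ does not depend on $p$, $s$ or $L$.

Below, $\eta$ denotes a non-negative deterministic quantity, independent of $L$, with $\lim_{\ell\to\infty}\limsup_{s\to\infty}\eta=0$. For example, the set $\Gamma_0$ of shell sites outside all patches has at most $\eta s^2$ sites in each block.

The deviation of the shell from independent patches is
$$\Xi(x_\Gamma)=W(x_\Gamma)-\ln Z-\sum_p\ln q_p(x_p).$$

**Lemma 1.**

(a) Under (M), $|\langle\Xi\rangle_b|\le\eta s^2N$ for all beliefs $b$. In particular this bound holds pointwise.

(b) If $J\ge0$, then $\Xi(x)\ge\Xi(+)$ whenever $x=+$ on $\Gamma_0$, and $\mathbb E\,\Xi(+)\ge-\eta s^2N-CL^2$.

*Proof.* Flipping a spin $i\in p$ from $+$ to $-$ changes $\Xi$ by
$$\ln\frac{P(x_i=-|\xi)}{P(x_i=+|\xi)}-\ln\frac{P(x_i=-|\xi')}{P(x_i=+|\xi')}. \tag{5}$$
Here $\xi$ fixes the rest of the shell, while $\xi'$ fixes the rest of $p$ and sets all spins outside $Q_p$ to $+$. Let $r_i$ be the distance from $i$ to the complement of $Q_p$.

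(a) The modulus of (5) is at most $2\varepsilon(r_i)$. The average of this bound over a patch tends to zero as $\ell\to\infty$.

The bonds joining $A_p$ to $B_p$ cancel in $\Xi$. Thus $\Xi$ is a sum of one-block functions and of at most $\eta s^2N$ bond terms between sites of $\Gamma_0$. A one-block function changes by at most $2\varepsilon(r_i)$ when a patch spin is flipped, and by at most $12\beta$ when a spin of $\Gamma_0$ is flipped. Its oscillation is therefore at most $\eta s^2$. This gives $|\langle\Xi\rangle_b-\Xi(+)|\le\eta s^2N$.

The normalization $\sum_{x_\Gamma}e^{\Xi}\prod_pq_p=1$ then gives $|\Xi(+)|\le\eta s^2N$.

(b) For $J\ge0$, increasing events are positively correlated and spins are monotone in the boundary condition [11]. So (5) is non-negative, which proves the first assertion.

Let $\Pi\subset\Gamma$ be a union of three perpendicular lattice planes. Its complement is a box. The patches meeting $\Pi$ contain at most $6L^2$ sites, and for all other patches $Q_p\cap\Pi=\emptyset$. Positive correlation gives
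$$P(x_\Gamma=+)\ge2^{-|\Gamma_0|-6L^2}\prod_{p\cap\Pi=\emptyset}P(x_p=+\,|\,x_\Pi=+).$$

The GHS inequality [12] says that the magnetization of a ferromagnet has non-positive mixed second derivatives in non-negative fields. Hence the increase of $\langle x_i\rangle$ caused by fixing the exterior of $Q_p$ to $+$ can only shrink when further spins have already been fixed to $+$. Reveal the spins of $p$ one at a time. Each conditional probability of $+$ is at least $1/2$, so
$$\ln q_p(+)-\ln P(x_p=+|x_\Pi=+)\le\sum_{i\in p}\big(\langle x_i\rangle^+_{Q_p}-\langle x_i\rangle_{x_\Pi=+}\big).$$

Let $\sigma(r)$ be the disorder-averaged magnetization at the centre of a cube of side $2r-1$ with plus boundary. It decreases to a limit $\sigma(\infty)$. The $i$th term above has mean at most $\sigma(r_i)-\sigma(\infty)$, whose average over a patch tends to zero. Summing over patches, and using $-\ln q_p(+)\ge0$ for those meeting $\Pi$, proves (b). ∎

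### 3.3. The upper bound

Assume (M). The Gibbs variational principle in the interior of a block gives
$$S(v)-\beta\langle H_v\rangle\le S(\Gamma\cap v)+\langle W_v\rangle .$$
For an interface $e=uv$, let $A_e$ and $B_e$ be the unions of its lower and upper half-patches. Then $I(u;v)\ge I(A_e;B_e)$. Also, $S(\Gamma\cap v)$ is at most $\eta s^2$ plus the entropies of the six such sets in $v$.

In (2), each interface therefore contributes at most
$$S(A_e)+S(B_e)-\tfrac13I(A_e;B_e)=\tfrac23S(A_e)+\tfrac23S(B_e)+\tfrac13S(A_eB_e).$$
All coefficients on the right are positive. By subadditivity this is at most $\sum_{p\subset e}[S(b_p)+\frac23I_{b_p}(A_p;B_p)]$, where $b_p$ is the marginal belief on $p$. Adding $\langle W\rangle_b-\ln Z$ and using Lemma 1(a), we obtain
$$\Phi(b)-\ln Z\le\sum_p\Psi_p(b_p)+\eta s^2N. \tag{6}$$
There are $3kN$ patches and $s^2N=2L^3/n$. Hence
$$n\mathcal E\le6\kappa_\ell+\eta. \tag{7}$$

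## 4. SGBP fixed points from rigid codes

### 4.1. Rigid codes

A *rigid code* is a non-empty set $\mathcal C$ of shell configurations, any two of which differ on every rod. Given a distribution $w$ on $\mathcal C$, draw a word from $w$ and fill the block interiors with their conditional Boltzmann distributions. Let $b^w$ be the resulting beliefs.

Every rod, surface and cube identifies the word, and their counting numbers sum to $N$. Therefore
$$\Phi(b^w)=N\,S(w)-\sum_vS(w_v)+\langle W\rangle_w, \tag{8}$$
where $w_\alpha$ denotes the marginal of $w$ on $\Gamma\cap\alpha$. Let $\Phi^\circ\le\Phi^*$ be the maximum of (8) over all rigid codes and all $w$.

**Lemma 2.** There is an SGBP fixed point whose estimate of $\ln Z$ is $\Phi^\circ$.

*Proof.* Take a maximizer, and shrink $\mathcal C$ to the support of $w$. Let $\mathcal C_\alpha$ be the set of restrictions of its words to $\alpha$. Let $\psi_\alpha$ be $e^{-\beta H_\alpha}$ summed over the block interiors.

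Unless $\alpha$ is a block, restriction is a bijection from $\mathcal C$ to $\mathcal C_\alpha$. The regions other than blocks form a connected subgraph. Thus every consistent family supported on the sets $\mathcal C_\alpha$ comes from one distribution on $\mathcal C$.

The family $(w_\alpha)$ therefore maximizes $\sum_\alpha c_\alpha[S(w_\alpha)+\langle\ln\psi_\alpha\rangle]$ among such families, and it is positive on each $\mathcal C_\alpha$. As in [3], the linear constraints have Lagrange multipliers $\lambda_{\mu\nu}(x_\nu)$, which satisfy
$$c_\alpha\ln\frac{w_\alpha}{\psi_\alpha}=\sum_{\alpha\to\nu}\lambda_{\alpha\nu}-\sum_{\mu\to\alpha}\lambda_{\mu\alpha}+\text{const}\qquad\text{on }\mathcal C_\alpha .$$

Set $m_{\mu^\nu\to\nu}\propto e^{c_\mu\lambda_{\mu\nu}}$ on $\mathcal C_\nu$, and zero elsewhere. On $\mathcal C_\alpha$, the product of messages in (1) is then proportional to $w_\alpha/\psi_\alpha$.

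Outside $\mathcal C_\alpha$ the product vanishes. This is immediate if $\alpha$ has a parent. If $\alpha$ is a cube, a non-zero product requires each of its six surfaces to match a word. Adjacent surfaces share a rod, so these words coincide.

Hence $\omega=b^w$, which is consistent. ∎

### 4.2. Construction of a large code

Choose a maximizer $\pi_p$ of $\Psi_p$, using the same measurable function of the couplings touching $Q_p$ for every patch. Draw the couplings, and then draw $x_p$ from $\pi_p$, independently over patches. Let $h,h_A,h_B,h_q$ be the means of
$$-\ln\pi_p(x_p),\qquad-\ln\pi_p(x_{A_p}),\qquad-\ln\pi_p(x_{B_p}),\qquad-\ln q_p(x_p).$$
By (4),
$$3\ell^2\kappa_\ell=h+2h_A+2h_B-3h_q. \tag{9}$$

The $k$ patches of one interface use disjoint sets of couplings, and the four variables have finite variances. Call a configuration of these patches *typical* if each of the four sums is within $\tau=k^{2/3}$ of its mean. By Chebyshev's inequality this fails with probability at most $C_\ell k^{-1/3}$, where $C_\ell$ may depend on $\ell$.

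For fixed couplings, call the interface *good* if typical configurations have probability at least $1/2$. By Markov's inequality, the number $N_{\rm bad}$ of other interfaces satisfies
$$\mathbb EN_{\rm bad}\le6C_\ell k^{-1/3}N .$$

Now fix the couplings and define a distribution $\rho$ on the shell, with independent interfaces:

- On a good interface, use $\prod_p\pi_p$ conditioned on being typical.
- On the patches of a bad interface, use the uniform distribution.
- Set all spins of $\Gamma_0$ to $+$.

A rod meets eleven distinct interfaces. It contains both halves of one, the $A$ halves of five, and the $B$ halves of five. So each shell pattern on a rod has $\rho$-probability at most
$$p_0=2^{11}\exp[-k(h+5h_A+5h_B)+11\tau].$$
This also covers bad interfaces, since the uniform distribution has maximal entropy.

We add words greedily, as in Gilbert's construction of codes [13]. Suppose that fewer than $M=\lceil1/(440p_0)\rceil$ words have been chosen, and draw another from $\rho$. On any given rod it agrees with an earlier word with probability less than $1/440$. Each interface meets eleven rods, so this event is independent of the collection of all but at most $110$ of the other such events.

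The Lovász local lemma [14] states that events of probability at most $1/(4d)$, with dependency degree at most $d$, can all be avoided with positive probability. Hence a new word exists, however large the lattice is. We obtain a rigid code of $M$ words in the support of $\rho$.

Let $w$ be uniform on this code. Then
$$S(w)\ge k(h+5h_A+5h_B)-11\tau-C.$$
The $A$ half of a good interface takes at most $e^{kh_A+\tau}$ values, and similarly for the $B$ half. So
$$\sum_vS(w_v)\le N[3k(h_A+h_B)+6\tau]+Cs^2N_{\rm bad}.$$
Since $\ln q_p\ge-C\ell^2$, every word also satisfies
$$W-\ln Z\ge-3N(kh_q+\tau)-Cs^2N_{\rm bad}+\Xi .$$
Substituting these three bounds in (8) and using (9) gives
$$\Phi^\circ-\ln Z\ge3Nk\ell^2\kappa_\ell-(20\tau+C)N-Cs^2N_{\rm bad}+\min_{\mathcal C}\Xi. \tag{10}$$

### 4.3. The error of the Kikuchi minimum

Put $\mathcal E^\circ=L^{-3}\,\mathbb E[\Phi^\circ-\ln Z]\le\mathcal E$. We average (10) over the disorder, using $\tau\le s^{4/3}$ and $k\ell^2\ge(1-\eta)s^2$.

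Under (M), Lemma 1(a) and (7) give
$$6\kappa_\ell-\eta\le n\mathcal E^\circ\le n\mathcal E\le6\kappa_\ell+\eta .$$
The middle terms do not depend on $\ell$, so $(\kappa_\ell)$ is a Cauchy sequence. For $J\ge0$, Lemma 1(b) gives $n\mathcal E^\circ\ge6\kappa_\ell-\eta-Cn/L$ without any mixing assumption. We have proved the following.

**Theorem 1.** Let $\mathcal E$ be the error of the Kikuchi optimum. Let $\mathcal E^\circ$ be the error of the SGBP fixed point of Lemma 2, whose messages may have zero entries.

(a) Under (M), the limit $\kappa=\lim_\ell\kappa_\ell$ exists. Both $n\mathcal E$ and $n\mathcal E^\circ$ tend to $6\kappa$ as $n\to\infty$, uniformly in $L$.

(b) If $J\ge0$, then for every $0<\beta<\infty$, as $n\to\infty$ and $L/n\to\infty$,
$$\liminf n\mathcal E\ \ge\ \liminf n\mathcal E^\circ\ \ge\ 6\limsup_\ell\kappa_\ell .$$

Section 6.2 shows that these constants are strictly positive.

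## 5. Reducing the overlap

We now separate the blocks by gaps. Along each axis, alternate intervals of length $s$ with gaps of length $g$, where $1\le g\le s$ and $L=K(s+g)$ with $K\ge3$.

A region is a product of three intervals. Each is either one $s$-interval, or two consecutive $s$-intervals together with their gap. The edges and counting numbers are unchanged. The cubes have side $n=2s+g$ and overlap in $(n-g)/2$ layers.

**Theorem 2.** If the mixing is exponential, then on this region graph, for every realization of the couplings,
$$L^{-3}\,|\Phi^*-\ln Z|\le C\big(n^{-2}+n^{-1}e^{-cg}\big).$$
In particular, a gap of $O(\ln n)$ layers suffices for an error $O(n^{-2})$.

*Proof.* Call a product of three elementary intervals a *piece*, and call its number of gap factors its *rank*. Order the sites piece by piece, in order of non-decreasing rank. Let $Y_i$ be the set of sites preceding $i$, and let $\alpha_i$ be the smallest region containing $i$. The chain rule gives
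$$S_{\rm K}=\sum_i\sum_{\gamma\supseteq\alpha_i}c_\gamma\,S(i\,|\,Y_i\cap\gamma). \tag{11}$$

*Step 1: a conditional-entropy bound.* We claim that
$$S_{\rm K}\le\sum_iS(i\,|\,Y_i\cap\alpha_i). \tag{12}$$
Bounds of this form are familiar for the true entropy [15].

- The sites of rank 0 contribute the Kikuchi entropy of the block variables alone. By (2), this is at most $\sum_vS(v)$.
- At rank 1, the regions containing the rod $\alpha_i$ strictly are four cubes and four surfaces. Match each cube with a different surface that it contains. Each pair contributes at most zero.
- At rank 2, there are two cubes and the surface $\alpha_i$. Each cube term is at most $S(i|Y_i\cap\alpha_i)$, which the surface subtracts once.
- At rank 3, there is only the term $\gamma=\alpha_i$.

This proves (12). Non-negativity of relative entropy then gives $\Phi(b)-\ln Z\le\langle G\rangle_b$, where
$$G=-\beta H-\ln Z-\sum_i\ln P(x_i|x_{Y_i\cap\alpha_i})=\sum_iG_i,\qquad G_i=\ln\frac{P(x_i|x_{Y_i})}{P(x_i|x_{Y_i\cap\alpha_i})}.$$

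*Step 2: the size of the terms.* Let $d_i$ be the distance from $i$ to $Y_i\setminus\alpha_i$, so that $|G_i|\le\varepsilon(d_i)$. Let $j$ be a nearest site of this set. There are two cases.

If an entire elementary interval separates $i$ from $j$ along some axis, then $d_i$ is at least $g$ plus the distance from $i$ to the complement of its piece.

Otherwise the two pieces have equal or adjacent intervals along every axis. Since $j\notin\alpha_i$, along some axis $i$ lies in an $s$-interval and $j$ in a gap. Since the rank of $j$ does not exceed that of $i$, the reverse holds along another axis. So $i$ is within distance $d_i$ of two perpendicular faces of its piece. At most $12nr^2$ sites of a piece are within distance $r$ of two such faces.

Summing over both cases, for every piece $U$ we get
$$\sum_{i\in U}\sqrt{\varepsilon(d_i)}\le C\zeta,\qquad\zeta=n+n^2e^{-cg}. \tag{13}$$
In particular $|G(+)|\le CN\zeta$.

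*Step 3: passing to beliefs.* Changing the spins of one piece $U$ changes $G_i$ by at most $2\varepsilon(d_i)$. For $i\notin U$, it also changes $G_i$ by at most $2\varepsilon(\mathrm{dist}(i,U))$. Take the geometric mean of these bounds. At most $(2r+1)^3$ pieces lie within distance $r$ of $U$, so by (13) the total change of $G$ is at most $C\zeta$.

Expand $G=G(+)+\sum_{\mathcal T\ne\emptyset}G_{\mathcal T}$ over sets of pieces, where
$$G_{\mathcal T}(x)=\sum_{\mathcal T'\subseteq\mathcal T}(-1)^{|\mathcal T\setminus\mathcal T'|}\,G(x\text{ on }\mathcal T',\ +\text{ elsewhere}).$$
The first expression for $G$ is a sum of functions of single regions. So $G_{\mathcal T}=0$ unless $\mathcal T$ lies in one cube, which has 27 pieces. At most $2^{27}N$ terms remain, each bounded by $C\zeta$. Hence $\langle G\rangle_b\le CN\zeta$ for all beliefs $b$.

*Step 4: the lower bound.* For the exact marginals, (11) gives
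$$\Phi-\ln Z=\sum_i\sum_{\gamma\supseteq\alpha_i}c_\gamma\big[S(i|Y_i\cap\gamma)-S(i|Y_i)\big].$$
Each bracket has modulus at most $\varepsilon(d_i)$, so $\Phi^*-\ln Z\ge-CN\zeta$. Since $N\le8L^3/n^3$, the theorem follows. ∎

## 6. Applications to the ferromagnet and the spin glass

### 6.1. Range of the mixing condition

All conditional one-spin probabilities are at least $(1+e^{12\beta})^{-1}$. It is therefore enough to bound the influence of a distant boundary on one spin, with arbitrary spins fixed in between.

For couplings of either sign, the total influence of the neighbours on a spin is at most $6\tanh\beta$. If this is less than one, Dobrushin's comparison theorem [16] gives $\varepsilon(r)\le C(6\tanh\beta)^r$. Thus Theorems 1(a) and 2 apply to the $\pm J$ Edwards–Anderson model for $\beta<\operatorname{artanh}(1/6)\approx0.168$.

For $J\ge0$, Ding, Song and Sun [17] proved that the difference between the magnetizations under plus and minus boundary conditions, in arbitrary and possibly infinite fields, is largest at zero field. By Griffiths' inequality it is then at most its value for $J\equiv1$. That value tends to zero with the distance for $\beta\le\beta_c$ [18], and does so exponentially for $\beta<\beta_c$ [19]. Here $\beta_c\approx0.2217$ is the critical point of the pure model.

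So for ferromagnets Theorem 1(a) holds for $\beta\le\beta_c$, and Theorem 2 holds for $\beta<\beta_c$.

### 6.2. Positivity at every temperature

Let $\iota(J)$ be the least mutual information of two spins with coupling $\beta J$ and fields in $[-5\beta,5\beta]$. By compactness, $\iota(J)>0$ for $J\ne0$.

Take $\pi=q_p$ in (4), and let $X,X'$ be the two halves of $Q_p$. The Markov property gives $I(A_p;B_p)=I(X;X')$. Choose at least $\ell^2/2$ of the middle bonds in a chessboard pattern, with endpoints $y\subset X$ and $y'\subset X'$. Then
$$I(X;X')\ge S(y|X\setminus y)-S(y|X\setminus y,X')\ge I(y;y'\,|\,\text{all other spins}).$$
Given all other spins, the chosen bonds are independent two-spin systems. Hence, for every $\ell$ and every $\beta>0$,
$$\kappa_\ell\ge\tfrac13\,\mathbb E\,\iota(J)>0.$$

Together with (3) and Theorem 1(b), this shows that **the error for the ferromagnet is of order exactly $1/n$ at every positive finite temperature**, for large $n$ and $L/n$.

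### 6.3. High temperature

Let $T=\sum_aJ_ay_ay'_a$, summed over all middle bonds of a patch. Let $q^t$ be the patch distribution when these bonds have strength $tJ_a$ in place of $\beta J_a$. Then
$$q^t=q^0e^{tT-\Lambda(t)},$$
where $q^0$ is a product over the two layers, $\Lambda$ is the normalizing constant, and $q^\beta=q_p$.

Take $0\le t\le4\beta$ with $\beta$ small. Conditioned on all other spins, $(y_a,y'_a)$ is a two-spin system with fields at most $5\beta$. So its means are $O(\beta)$ and $\langle y_ay'_a\rangle=tJ_a+O(\beta^2)$. The same holds under any coarser conditioning. With $V=\sum_aJ_a^2$, this gives
$$\Lambda'(t)=tV+O(\beta^2\ell^2),\qquad\Lambda(t)=\tfrac12t^2V+O(\beta^3\ell^2).$$

We have $I_\pi\le D(\pi\|q^0)$ and $D(\pi\|q^0)\ge t\langle T\rangle_\pi-\Lambda(t)$. Therefore
$$\Psi_p(\pi)\le(\beta-t/3)\langle T\rangle_\pi+\tfrac13\Lambda(t)-\Lambda(\beta). \tag{14}$$
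At $t=3\beta$ the right-hand side is $\beta^2V+O(\beta^3\ell^2)$.

Conversely, take $\pi=q^{3\beta}$. By Pinsker's inequality, the mutual information of two spins is at least half their squared covariance. So
$$I_\pi\ge\sum_aI(y_a;y'_a|y_1,\dots,y_{a-1})\ge\tfrac92\beta^2V-O(\beta^3\ell^2).$$
Moreover,
$$D(\pi\|q_p)=2\beta\Lambda'(3\beta)-\Lambda(3\beta)+\Lambda(\beta)=2\beta^2V+O(\beta^3\ell^2).$$
Thus $\Psi_p(\pi)\ge\beta^2V-O(\beta^3\ell^2)$, and
$$\kappa=\beta^2\,\mathbb EJ^2+O(\beta^3). \tag{15}$$

For comparison, cutting the lattice into independent cubes of side $n$ removes $3/n$ bonds per site. By the same two-spin estimate, each changes the mean of $\ln Z$ by $\frac12\beta^2\mathbb EJ^2+O(\beta^3)$. To leading order in $\beta$, the error $6\kappa/n$ is four times the error of this cut.

The optimal beliefs are also wrong locally. Let $\chi$ be the average of $\mathbb E[J_{ij}\langle x_ix_j\rangle_b]$ over interface bonds, where $b$ maximizes $\Phi$. By (6) and Theorem 1(a), the average of $\ell^{-2}\mathbb E\Psi_p(b_p)$ over patches is at least $\kappa-\eta$. Setting $t=3\beta+\delta$ in (14) and using (15) gives
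$$\delta\,(\chi-3\beta\,\mathbb EJ^2)\le\tfrac12\delta^2+O(\beta^3)+\eta .$$
Choosing $\delta=\pm\beta^{3/2}$, we conclude that
$$\limsup_{n\to\infty}|\chi-3\beta\,\mathbb EJ^2|=O(\beta^{3/2}).$$
The true value is $\beta\,\mathbb EJ^2+O(\beta^2)$. To leading order, the Kikuchi minimizer triples the correlation across the interfaces, however large the cubes are.

## 7. Conclusion

We have shown that enlarging half-overlapping cubes improves the Kikuchi minimum only at the rate $1/n$, for ferromagnets at every positive finite temperature and for spin glasses under a mixing condition. Under that condition we also found the exact coefficient. When the mixing is exponential, a logarithmic gap between the blocks improves the rate to $O(n^{-2})$.

The lower bound concerns the global minimum and certain fixed points with zero message entries. Restricting the minimization to positive beliefs does not help, since they are dense. We do not claim that an SGBP iteration started from uniform messages reaches these solutions, and the branch computed in [4] may be much more accurate. In the settings of Theorem 1, however, any branch with error $o(1/n)$ fails to minimize the Kikuchi free energy for large $n$.

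We have not obtained the exact coefficient in the ordered phase of the ferromagnet, or a lower bound for the spin glass at low temperature.

## References

[1] Kikuchi R 1951 *Phys. Rev.* **81** 988

[2] Pelizzola A 2005 *J. Phys. A* **38** R309

[3] Yedidia J S, Freeman W T and Weiss Y 2005 *IEEE Trans. Inf. Theory* **51** 2282

[4] Wang C and Zhou H-J 2013 Simplifying generalized belief propagation on redundant region graphs, arXiv:1304.5112

[5] Schlijper A G 1983 *Phys. Rev. B* **27** 6841; 1984 *J. Stat. Phys.* **35** 285

[6] Pretti M 2005 *J. Stat. Phys.* **119** 659

[7] Pelizzola A 2014 *Nucl. Phys. B* **880** 76

[8] Votyakov E V 2026 arXiv:2612.15298

[9] Midha S, Sommers G M, Tindall J and Abanin D A 2026 arXiv:2604.03228

[10] Wainwright M J, Jaakkola T S and Willsky A S 2005 *IEEE Trans. Inf. Theory* **51** 2313

[11] Fortuin C M, Kasteleyn P W and Ginibre J 1971 *Commun. Math. Phys.* **22** 89

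[12] Griffiths R B, Hurst C A and Sherman S 1970 *J. Math. Phys.* **11** 790

[13] Gilbert E N 1952 *Bell Syst. Tech. J.* **31** 504

[14] Erdős P and Lovász L 1975 in *Infinite and Finite Sets* vol II (Amsterdam: North-Holland) p 609

[15] Poulin D and Hastings M B 2011 *Phys. Rev. Lett.* **106** 080403

[16] Georgii H-O 1988 *Gibbs Measures and Phase Transitions* (Berlin: de Gruyter) chapter 8

[17] Ding J, Song J and Sun R 2023 *Probab. Theory Relat. Fields* **186** 477

[18] Aizenman M, Duminil-Copin H and Sidoravicius V 2015 *Commun. Math. Phys.* **334** 719

[19] Aizenman M, Barsky D J and Fernández R 1987 *J. Stat. Phys.* **47** 343; Duminil-Copin H and Tassion V 2016 *Commun. Math. Phys.* **343** 725
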